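# The Reserve Needed to Deter Absolute Commitments in the Popsicle Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the popsicle game, a model of a decentralized exchange due to Landis and Schwartzbach, absolute commitments let one block producer take the entire value of a trade. We show that the exchange can prevent this by committing first to a schedule of rewards, and we determine the reserve it needs up to a constant factor. The setting has complete information, $n$ vendors, one buyer with discount factor $d$, and one public contract per player. Payments lie on a fine grid and are capped at the value of the trade, which is 1.

Any reserve above $\frac1{n-1}+14(1-d)$ suffices: for every order of the contracts, every subgame perfect equilibrium gives the buyer the full value, and the exchange spends arbitrarily little. A reserve of $\max\{\frac1{n+3},1-d\}$ is necessary. If the exchange may pay only the buyer, the required reserve is $\Theta(\frac1n+\sqrt{1-d})$. If it cannot read the contracts, it needs at least $\frac15$, whatever $n$ and $d$ are.

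## 1 Introduction

A trade on a decentralized exchange takes effect only when some miner puts it in a block, and miners can use this position to extract value from the trader [2]. Competition limits this *miner extractable value* (MEV), since a trader who is overcharged can wait for the next block. Landis and Schwartzbach [5] showed that the limit can disappear when the agents have *absolute commitments*, that is, smart contracts that react to the contracts deployed after them. In their popsicle game, the first miner organizes the others into a cartel and takes everything. They leave mitigation open.

One party makes no move in that attack: the exchange. It is also a smart contract, and it was deployed before all the others. Suppose it can neither fine anyone nor block a trade, but can promise rewards out of a reserve. This suggests a question.

> *How large a reserve must an exchange hold to protect its user against absolute commitments?*

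We answer this up to a constant factor for the popsicle game with discrete, capped payments (Theorem 5). Protection means that, for every order of the contracts and in every equilibrium, the buyer keeps almost all of the value and the exchange spends almost nothing. The answer depends on what the exchange can see and whom it can pay.

| The exchange | Required reserve |
|---|---|
| reads contracts and may pay anyone | $\Theta(1/n+(1-d))$ |
| reads contracts and may pay only the buyer | $\Theta(1/n+\sqrt{1-d})$ |
| sees all prices and payments, but no contracts | at least $1/5$ |

For example, with $n=64$ known miners and $d=0.9999$, the reserve in the first row is between 1.4% and 1.8% of what the trade is worth to the buyer.

The main defense does not analyze anyone's code. It only tests whether a miner has deployed one fixed contract. It does rely on the assumption, made also by the attack, that each agent's commitment is a single public contract.

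### 1.1 Related Work

The model of nested contracts is due to Hall-Andersen and Schwartzbach [3]. Commitment attacks are known on auctions [6] and on Ethereum's reward mechanism [10]. Landis and Schwartzbach [7] give a three-player example in which a new first mover neutralizes a threat. We use this idea and ask what it costs. We know of no earlier defense for the popsicle game.

Steering a game by promises that need not be paid is the subject of $k$-implementation [8], and rewarding the first defector from a cartel is the principle of leniency programs [11]. The closest protocol is the sequential alerting scheme analyzed by Mouallem et al. [9]. There the reward for an alert grows with the number of nodes that stayed silent, and it is funded by slashing them. Their bribery bound also has a term of $n$ times the operator's budget, which is the effect behind our $1/n$. In their problem a single alert defeats the attacker. In ours a distant defector barely hurts the cartel, so many bounties may fall due together, and there is no stake to slash.

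Kelkar et al. [4] show that whistleblowing cannot give unconditional security against colluders who use contracts to punish defectors. Theorem 3 is similar in spirit, in a different model. Our lower bounds use recursively defined contracts as in [6], together with jointly controlled lotteries [1]. Buying off the other miners by a lottery is suggested in [5].

## 2 Our Scenario: Popsicles and Bounties

The miners are pictured as popsicle vendors along a boardwalk, and each step costs the buyer a factor $d$. The exchange wants vendors to *pledge*, that is, to commit unconditionally to a price of zero.

If $d=1$, one pledge destroys the cartel. The exchange can offer the same bounty to each vendor in turn until one accepts. The cartel has to outbid it every time, so a bounty of about $1/n$ is enough.

If $d<1$, this can fail. A vendor at the far end may collect the bounty while the near vendors go on colluding. A natural repair is to keep, for each $m$, a separate prize of about $(1-d)/m$ for the first pledge among the $m$ nearest vendors. These prizes add up to about $(1-d)\log n$. We remove the logarithm by letting each offer depend on how much the cartel has already had to outbid.

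### 2.1 Formal Model

Fix $n\ge2$, a discount factor $d\in(0,1]$, a friction $\alpha\in[0,1)$, and a tick $\delta>0$ with $1/\delta$ an integer. Write
$$\varepsilon=1-d,\qquad w_j=d^{\,j-1}\ \ (j\in[n]),\qquad w_{n+1}=0,\qquad x^+=\max\{x,0\}.$$
Note that $1-w_j\le(j-1)\varepsilon$ for $j\in[n]$.

In the popsicle game $G$, vendors $1,\dots,n$ simultaneously choose prices $p_j\in\{0,\delta,\dots,1\}$. The buyer, player 0, sees the prices. She picks a vendor $i^*$ and a side payment $q$ on the same grid, with $p_{i^*}+q\le1$. The *trade payoffs* are
$$s_0=(1-p_{i^*}-q)\,w_{i^*},\qquad s_{i^*}=(1-\alpha)p_{i^*}+q,$$
and $s_j=0$ for the other vendors. They are nonnegative and sum to at most 1.

This is the game of [5] with two changes. The grid makes the game finite, and the cap stops the buyer from paying more than the trade is worth. The attack of [5] respects both.

A *cut* for player $i$ keeps a nonempty set of actions at each information set of $i$. In the game $C^i(H)$, player $i$ publicly chooses a cut of $H$, called a *contract*, and the remaining game is played [3]. For an order $\pi=(\pi_0,\dots,\pi_n)$ of all the players, let
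$$G^\pi=C^{\pi_0}(C^{\pi_1}(\cdots C^{\pi_n}(G)\cdots)).$$
Each sequence of contracts leads to a cut copy of $G$. A contract can therefore be specified by giving a cut of $G$ for every sequence of later contracts.

The exchange commits before everyone else. Its *policy* assigns to each leaf of $G^\pi$ payments $b_0,\dots,b_n\ge0$, and player $i$ has utility $u_i=s_i+b_i$.

- The policy has *reserve* $\beta$ if $\sum_i b_i\le\beta$ at every leaf.
- It is a *rebate policy* if it pays only the buyer.
- It is *blind* if its payments depend only on $(p_1,\dots,p_n,i^*,q)$.

An *equilibrium* is a subgame perfect equilibrium in behavior strategies. One always exists, because the game is finite and has perfect recall. For a set $Y$ of vendors, write $u(Y)=\sum_{j\in Y}u_j$.

**Definition 1 (Required Reserve).** A policy is *$\gamma$-safe* if every equilibrium has $\mathbb E[s_0]\ge1-\gamma$ and $\mathbb E[\sum_i b_i]\le\gamma$. Let $\beta^*$ be the infimum of those $\beta$ such that, for every $\gamma>0$, all sufficiently small $\delta$ and every order $\pi$, there is a $\gamma$-safe policy with reserve $\beta$. Define $\beta^*_{\rm rebate}$ and $\beta^*_{\rm blind}$ in the same way, allowing only rebate policies and blind policies respectively.

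Given an order, $A$ denotes the set of vendors who commit before the buyer, and $B$ the set of those who commit after her.

## 3 A Stackelberg Defense

We cannot list all the contracts that a cartel might use. Instead, we use the fact that a vendor who turns down an offer must expect at least as much from the cartel.

**Lemma 1 (Accounting).** *Fix a policy, an equilibrium, and a subgame that starts just after the contract of some $i\in A$. Suppose that each later $j\in A$ has, at each of its contract nodes, a designated contract that gives it expected utility at least $y_j$, where $y_j$ may depend on the node. Let $Y$ consist of $i$ and the later vendors in $A$ who do not deploy their designated contracts. Suppose that, conditional on each contract node of the buyer in the subgame,*
$$\mathbb E[u(Y)]\le\sum_{j\in Y\setminus\{i\}}y_j.\tag{1}$$
*Then vendor $i$ has expected utility 0 in the subgame.*

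*Proof.* Every contract that $j$ uses with positive probability is optimal at its node. Hence $\mathbb E[(u_j-y_j)\mathbf 1_{j\in Y}]\ge0$ for every $j\in A$ after $i$. Adding these inequalities and averaging (1) gives
$$\mathbb E[u_i]\le\mathbb E\Big[u(Y)-\sum_{j\in Y\setminus\{i\}}y_j\Big]\le0 .$$
Utilities are nonnegative, so equality holds. ∎

We now describe the policy. Fix $\gamma>0$. A vendor in $A$ *pledges* if it deploys the contract that always sets its price to 0. Otherwise it *refuses*. The first vendor to refuse is the *instigator*.

At any time, let $k$ be the smallest index of a vendor that lies in $B$ or has pledged, with $k=\infty$ if there is none. For $P>0$, define
$$\Psi(P,\ell)=\min\big\{2,\sqrt{P/\ell}\big\},\qquad\Psi(P,0)=2,\qquad\Psi(P,\infty)=0 .$$

The exchange pays a tip of $\gamma/n$ to each vendor who pledges, and to each vendor in $B$ whose price turns out to be 0. If nobody refuses, it pays nothing else. Otherwise it runs the following program, in which the *credit* $P$ keeps track of refused offers.

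> set $P\leftarrow2$
>
> **for** each $j\in A$ after the instigator, in order:
>
> > let $g_j=\big(\Psi(P,j-1)-\Psi(P,k-1)\big)^+$
> >
> > offer the bounty $y_j=6\varepsilon g_j+\frac1{n-1}\mathbf 1_{k=\infty}$
> >
> > **if** $j$ pledges **then** pay it $y_j$ and set $k\leftarrow\min\{k,j\}$
> >
> > **else** set $P\leftarrow P+6g_j$
>
> **if** $k<\infty$ and the buyer buys from $k$ with $p_k=q=0$ **then** pay her $2\varepsilon$

The accepted offers are small in total, while the refused offers cover whatever the cartel can earn.

**Lemma 2 (Credit).** *In every run of the program, the values $g_j$ of the vendors who pledge sum to at most 2. If $k<\infty$ at the end, then $P\ge k-1$ at the end.*

*Proof.* The quantity $\Psi(P,k-1)$ lies in $[0,2]$ and never decreases. It increases by exactly $g_j$ when $j$ pledges. This proves the first claim.

For the second, let $\kappa$ be the final value of $k-1$, and suppose that the final credit is below $\kappa$. Then $2\le P<\kappa$ throughout the run. On $[0,\kappa]$ define
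$$f(x)=2\Big(\min\big\{x^{-1/2},\,2\kappa^{-1/2}\big\}-\kappa^{-1/2}\Big).$$
This function is nonnegative and nonincreasing, and $f(0)=2/\sqrt\kappa\le\sqrt2$. Splitting the integral at $\kappa/4$ gives
$$\sum_{\ell=0}^{\kappa-1}f(\ell)\ \ge\ \int_0^\kappa f(x)\,dx=2\Big(\frac{\sqrt\kappa}2+\sqrt\kappa-\sqrt\kappa\Big)=\sqrt\kappa .$$

Vendors $1,\dots,\kappa$ all lie in $A$ and all refuse. Let $j$ be one of them other than the instigator, and let $\sigma=\sqrt P$ just before its turn. At that time $\sigma<\sqrt\kappa$ and $k-1\ge\kappa$, so
$$g_j\ge\sigma\Big(\min\big\{(j-1)^{-1/2},\,2/\sigma\big\}-\kappa^{-1/2}\Big)\ge\frac\sigma2\,f(j-1).$$
Since $f(j-1)\le\sqrt2\le\sigma$, the new credit is at least
$$\sigma^2+3\sigma f(j-1)\ge\big(\sigma+f(j-1)\big)^2 .$$
So this refusal raises $\sqrt P$ by at least $f(j-1)$. Only the instigator's term can be missing from the sum, and it is at most $\sqrt2$. At the end, therefore, $\sqrt P\ge\sqrt2+\sqrt\kappa-\sqrt2=\sqrt\kappa$, a contradiction. ∎

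**Theorem 1 (Defense).** *For every tick $\delta$, every order and every $\gamma>0$, the policy above has reserve $\frac1{n-1}+14\varepsilon+\gamma$. In every equilibrium, with probability one, $s_0=1$ and the exchange pays at most $\gamma$.*

*Proof.* The tips cost at most $\gamma$. The term $\frac1{n-1}$ is paid at most once, because $k$ is finite afterwards. The rest of the bounties cost at most $12\varepsilon$ by Lemma 2, and the buyer receives at most $2\varepsilon$. This gives the reserve.

Fix an equilibrium and a contract node of the buyer with $k<\infty$. We first show that she can secure a free popsicle from vendor $k$. She commits to buying from $k$ with $q=0$ if $p_k=0$, and from another vendor otherwise. If $k$ has pledged, its price is 0. If $k\in B$, its utility is now $\frac\gamma n\mathbf 1_{p_k=0}$, so in equilibrium its price is 0 as well.

Next, suppose there is an instigator $i$. We check (1), with the pledges as designated contracts. Note that the refusers $Y$ receive nothing from the exchange.

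1. Suppose $k=\infty$ at the buyer's contract node. Then all $n$ vendors have refused, and $n-1$ of them were offered at least $\frac1{n-1}$. Since $u(Y)\le1$, inequality (1) holds.

2. Suppose $k<\infty$. At leaves where the buyer is paid, $u_0=w_k+2\varepsilon$ and $u(Y)=0$. At all other leaves, $u_0+u(Y)\le1$. So at every leaf
$$u(Y)+u_0-(w_k+2\varepsilon)\le(1-w_k-2\varepsilon)^+ .$$
The buyer can secure $w_k+2\varepsilon$. Taking expectations and using Lemma 2,
$$\mathbb E[u(Y)]\le\varepsilon\,(k-3)^+\le\varepsilon\,(P-2)\le\sum_{j\in Y\setminus\{i\}}y_j .$$

By Lemma 1, an instigator earns 0 whichever contract it deploys. Pledging earns at least $\gamma/n$. Hence every vendor in $A$ pledges on the equilibrium path. Then $k=1$ and only tips are paid. The buyer can secure $u_0=s_0=1$, which is the largest possible value of $s_0$. ∎

## 4 Attacks on Weaker Defenses

In this section we show that a cartel survives if the reserve is too small or the policy is blind. The buyer pays only one vendor, so the cartel must share its revenue by a lottery. The lottery has to work even if the exchange bribes its participants. Let
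$$K=\lfloor\delta^{-1/2}\rfloor,\qquad\eta=2/K,$$
so that $\eta\to0$ as $\delta\to0$.

**Lemma 3 (Lottery).** *Let $m\in[n]$, let $\lambda$ be a probability vector on $[m]$, and let $\eta\le t\le1$. There are cuts $e_0,\dots,e_m$ of $G$ for players $0,\dots,m$ with the following property. If the policy never pays vendor 1 more than $\beta_1$, then in every equilibrium of every copy of $G$ where these players have made these cuts,*
$$\mathbb E[u_1]\ge\lambda_1t-\eta,\qquad\mathbb E[u_j]\ge\lambda_j-\eta\ \ (2\le j\le m),\qquad\mathbb E[s_0]\ge(1-t)\Big(\lambda_1-\frac{\beta_1+\eta}t\Big).$$

*Proof.* Divide the residues modulo $K$ among vendors $1,\dots,m$ so that $j$ owns at least $K\lambda_j-1$ of them. Each of these vendors keeps the prices $0,\delta,\dots,(K-1)\delta$.

The buyer buys from the owner of the residue of $(p_1+\dots+p_m)/\delta$. If this is vendor 1, she chooses $q$ so that her total payment is $t$ rounded down to the grid. Otherwise her total payment is 1. This is feasible because $K\delta\le1/K\le t$. On price vectors that these vendors have cut away, her cut is arbitrary.

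The winner receives at least $t-1/K$ if it is vendor 1, and at least $1-1/K$ otherwise. By choosing its price uniformly, vendor $j$ wins with probability at least $\lambda_j-1/K$, whatever the others do. This gives the first two bounds.

Finally, $\mathbb E[u_1]\le t\Pr[i^*=1]+\beta_1$, so $\Pr[i^*=1]\ge\lambda_1-(\beta_1+\eta)/t$. On that event $s_0\ge1-t$. ∎

**Lemma 4 (Cartel Shares).** *Fix a policy with reserve $\beta$. Let $m\in[n]$ and $z_2,\dots,z_m\ge0$, and suppose that*
$$L:=1-2w_{m+1}-4\beta-\sum_{j=2}^mz_j-3n\eta>0 .$$
*Then the cuts of Lemma 3 can be chosen so that $\mathbb E[u_1]\ge L$, $\mathbb E[u_j]>z_j$ for $2\le j\le m$, and $\mathbb E[u_0]>w_{m+1}+\beta$.*

*Proof.* Put $\lambda_j=z_j+2\eta$ for $j\ge2$, give the remaining mass to $\lambda_1$, and let $a=w_{m+1}+2\beta+2\eta$. Since $2m+2\le3n$, we have $\lambda_1-2a\ge L>0$. Thus $t=1-a/\lambda_1$ satisfies $t\ge\frac12\ge\eta$.

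Lemma 3 gives $\mathbb E[u_j]>z_j$ and $\mathbb E[u_1]\ge\lambda_1-a-\eta\ge L$. As $(1-t)/t\le1$, it also gives $\mathbb E[s_0]\ge a-\beta-\eta>w_{m+1}+\beta$. ∎

**Theorem 2 (Small Reserves).** *Let the order be $1\to2\to\dots\to n\to0$, and fix any policy with reserve $\beta$. In every equilibrium:*

1. *$\mathbb E[u_1]\ge\varepsilon-\beta-\delta$.*
2. *$\mathbb E[u_1]\ge1-2w_{m+1}-(m+3)\beta-3n\eta$ for every $m\in[n]$.*
3. *If the policy is a rebate policy, then $\mathbb E[u_1]\ge1-4\beta-\sum_{j=2}^n\rho_j-3n\eta$, where $\rho_j=\big(1-(1-\beta)/w_j\big)^+$.*

*Proof.* In each part we may assume that the bound is positive, and we give a contract for vendor 1 that secures it.

For part 1, let $q$ be the largest grid point strictly below $\varepsilon-\beta$. Fix a contract for the buyer that buys from vendor 1 with side payment $q$ whenever $p_1=0$. Vendor 1 charges 0 if she deploys it, and 1 otherwise. Complying gives her at least $1-q>d+\beta$, and any other contract gives her at most $d+\beta$. So vendor 1 earns at least $q$.

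For part 2, apply Lemma 4 with $z_j=\beta$. For part 3, apply it with $m=n$ and $z_j=\rho_j$. In both cases $L$ is the claimed bound. Let $e^*$ be the buyer's contract that always buys from vendor 1 with $q=0$. Define contracts $c_m,\dots,c_1$ in that order, with $c_i$ as follows.

> **if** some vendor $j$ with $i<j\le m$ does not deploy $c_j$ **then**
>
> > charge 0 if $i=1$ and the buyer deploys $e^*$; otherwise charge 1
>
> **else if** the buyer deploys $e_0$ **then** make the cut $e_i$
>
> **else** charge 1

Suppose that $c_1,\dots,c_{j-1}$ are deployed and vendor $j$ deviates, where $2\le j\le m$. We claim that it earns at most $z_j$. The buyer can secure 1 by deploying $e^*$, and all utilities sum to at most $1+\beta$. So $\mathbb E[u_j]\le\beta$, as needed for part 2.

For part 3, condition on any contract that the buyer uses with positive probability. If it is $e^*$, then $u_j=0$. Otherwise vendors $1,\dots,j-1$ all charge 1. Then every leaf satisfies $u_0\le\beta+w_j(1-u_j)$, whether she buys from a vendor before $j$, from $j$, or from one after $j$. Since $\mathbb E[u_0]\ge1$, we get $\mathbb E[u_j]\le\rho_j$. This proves the claim.

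Now suppose that $c_1,\dots,c_m$ are all deployed. Whatever the remaining vendors do, a contract other than $e_0$ gives the buyer at most $w_{m+1}+\beta$, so she deploys $e_0$. By backward induction, once $c_1$ is deployed, each $j\in\{2,\dots,m\}$ earns more than $z_j$ by deploying $c_j$, and so does. Vendor 1 earns at least $L$. ∎

Below the required scale, the cartel keeps almost everything. Suppose $\beta\le\tau\max\{\varepsilon,1/n\}$ with $0<\tau<1$. In part 2, take $m=n$ if $\varepsilon\le1/n$, and $m=\min\{n,\lceil\varepsilon^{-1}\ln(1/\tau)\rceil\}$ otherwise. Vendor 1 then earns at least $1-\tau(6+\ln(1/\tau))-3n\eta$.

Against a blind policy, the cartel need not outbid the reserve once per member. Outbidding it once in total is enough.

**Theorem 3 (Blind Policies).** *Let the order be $1\to2\to\dots\to n\to0$. Every blind policy with reserve $\beta$ has an equilibrium with $\mathbb E[u_1]\ge1-5\beta-3n\eta$.*

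*Proof.* Assume that the bound is positive. Let $\bar c_1$ be the contract that always charges 0, and fix an equilibrium $S$ of the subgame after $\bar c_1$. The buyer can secure 1 there, so the vendors' expected utilities sum to at most $\beta$.

For $j\ge2$, let $z_j$ be the expected utility of $j$ under $S$, conditional on the contract node of $j$ that play reaches. These are random variables with $\mathbb E[\sum_jz_j]\le\beta$. Fix a realization $\bar c_2,\dots,\bar c_n$ of the contracts for which $\sum_jz_j\le\beta$. By subgame perfection, after $\bar c_1,\dots,\bar c_{j-1}$ no contract gives $j$ more than $z_j$ under $S$.

Apply Lemma 4 with $m=n$ and these $z_j$. Define $c_n,\dots,c_1$ in that order, where $c_i$ responds to the later contracts $(x_{i+1},\dots,x_n,x_0)$ as follows.

> **if** there is a vendor $j>i$ with $x_j\ne c_j$ **then**, for the least such $j$,
>
> > make the cut that $\bar c_i$ makes in response to $(\bar c_{i+1},\dots,\bar c_{j-1},x_j,\dots,x_n,x_0)$
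>
> **else if** $x_0=e_0$ **then** make the cut $e_i$
>
> **else** charge 1

For $j\ge2$ and $x_j\ne c_j$, the subgames after $(c_1,\dots,c_{j-1},x_j)$ and after $(\bar c_1,\dots,\bar c_{j-1},x_j)$ have the same tree. Because the policy is blind, they also have the same utilities. Prescribe in the former the play that $S$ prescribes in the latter. The subgames treated in this way are disjoint, so this extends by backward induction to an equilibrium of the whole game.

In that equilibrium, the first vendor $j$ to deviate after $c_1$ earns at most $z_j$. If all vendors comply, a deviating buyer earns at most $\beta$. By Lemma 4 and backward induction, everyone complies after $c_1$. So vendor 1 earns at least $L\ge1-5\beta-3n\eta$. ∎

## 5 The Required Reserve

It remains to give a defense that pays only the buyer. The idea is to let her deliver the bounty: she is reimbursed for walking to a vendor who pledged and making it a side payment. The cost of the walk comes out of the bounty, which leads to the quantity
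$$\nu=\min_{m\in[n-1]}\Big(\frac1m+\frac{(m+1)\,\varepsilon}2\Big).$$

**Theorem 4 (Rebate Defense).** *Let $\beta>\nu$ and $\gamma>0$. For all sufficiently small $\delta$ and every order, there is a $\gamma$-safe rebate policy with reserve $\beta$.*

*Proof.* We may assume $\gamma\le\beta$. Call vendor $j$ *near* if $(j-1)\varepsilon<\beta$. For near $j$, let $q_j$ be the largest grid point in $[0,1]$ strictly below $\beta-(j-1)\varepsilon$. Then
$$w_j(1-q_j)+\beta>1 .\tag{2}$$
Put $q_j=0$ for the other vendors. The assumption $\beta>\nu$ gives $\sum_{j=2}^n(\beta-(j-1)\varepsilon)^+>1$, and $q_j$ is nonincreasing in $j$. So for small $\delta$, every near vendor has $q_j>0$, and
$$\sum_{j\ne i}q_j\ge1\qquad\text{for every }i\in[n].\tag{3}$$

Apply Lemma 3 with $m=n$, $\beta_1=0$, $t=\sqrt\eta$, and $\lambda_j=2\eta$ for $j\ge2$. For small $\delta$, the cuts $e_0,\dots,e_n$ give every vendor positive expected utility, and they give $\mathbb E[s_0]>1-\gamma$.

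Working backwards along the order, define a *standard contract* for each player $i$. It makes the cut $e_i$ if all later players deploy their standard contracts. Otherwise, a vendor's standard contract charges 0, and the buyer's buys from someone other than the first later player to deviate.

If everyone deploys the standard contract, the exchange pays the buyer $\gamma$, so her expected utility exceeds 1. If the first deviator is the buyer or lies in $B$, the exchange pays nothing. Such a deviator earns at most 1 in the first case and 0 in the second.

Suppose the first deviator is some $i\in A$. Say that the vendors before $i$ have pledged, and that a later vendor in $A$ pledges if it commits unconditionally to price 0. All these vendors charge 0. The *champion* $h$ is the first near vendor to pledge or, failing that, the near vendor of smallest index in $B$. The exchange pays the buyer $\beta$ if a champion exists and she buys from it with $p_h=0$ and $q=q_h$. Otherwise it pays nothing.

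If a champion exists, the buyer can secure this purchase. She commits to it when $p_h=0$, and to another vendor otherwise. A champion in $B$ then has utility $q_h\mathbf 1_{p_h=0}$, so it too charges 0. By (2), the purchase gives her more than any other outcome. It therefore happens with probability one in equilibrium.

Now apply Lemma 1, with $y_j=q_j$ if no near vendor has pledged before $j$, and $y_j=0$ otherwise. We have just seen that pledging earns at least $y_j$. If a champion exists, then $\mathbb E[u(Y)]=0$. If none exists, then every near vendor is in $Y$, and (1) follows from (3). So $i$ earns 0.

By backward induction, each player strictly prefers the standard contract as long as nobody has deviated. Every equilibrium therefore has $\mathbb E[s_0]>1-\gamma$, and the exchange pays $\gamma$. ∎

**Theorem 5 (Main Result).** *In the game of Section 2.1, for all $n\ge2$, $d\in(0,1]$ and $\alpha\in[0,1)$,*
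$$\max\Big\{\frac1{n+3},\,1-d\Big\}\ \le\ \beta^*\ \le\ \frac1{n-1}+14(1-d),$$
$$\frac\nu{1+4\nu}\ \le\ \beta^*_{\rm rebate}\ \le\ \nu,\qquad\qquad\beta^*_{\rm blind}\ \ge\ \frac15 .$$
*In particular, $\beta^*=\Theta(\frac1n+1-d)$ and $\beta^*_{\rm rebate}=\Theta(\frac1n+\sqrt{1-d})$, with absolute constants.*

*Proof.* The upper bounds follow from Theorems 1 and 4.

For the lower bounds, let $\beta$ have the property in Definition 1 for the class of policies in question. A $\gamma$-safe policy has $\mathbb E[u_1]\le2\gamma$ in every equilibrium. We let $\delta\to0$ and then $\gamma\to0$ in the bounds of Section 4. Part 1 of Theorem 2 gives $\beta\ge\varepsilon$, and part 2 with $m=n$ gives $\beta\ge\frac1{n+3}$. For blind policies, Theorem 3 gives $\beta\ge\frac15$.

For rebate policies we may assume $\beta<\frac14$, since $\nu/(1+4\nu)<\frac14$. Part 3 of Theorem 2 and the inequality $1/w_j\ge1+(j-1)\varepsilon$ give
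$$0<1-4\beta\le\sum_{j=2}^n\rho_j\le\sum_{\ell=1}^{n-1}\big(\beta-(1-\beta)\ell\varepsilon\big)^+ .$$
Let $m\in[n-1]$ be the number of positive terms in the last sum. Summing them and dividing by $m$,
$$\beta\ge\frac{1-4\beta}m+(1-\beta)\frac{(m+1)\varepsilon}2\ge(1-4\beta)\,\nu .$$
Hence $\beta\ge\nu/(1+4\nu)$.

Finally, $\nu\le2$, and
$$\max\Big\{\frac1{n-1},\sqrt{2\varepsilon}\Big\}\le\nu\le\frac1{n-1}+\sqrt{2\varepsilon}+\varepsilon .$$
The lower estimate uses $m\le n-1$ and the AM–GM inequality. The upper estimate comes from $m=\min\{n-1,\lceil\sqrt{2/\varepsilon}\rceil\}$, read as $n-1$ if $\varepsilon=0$. ∎

The two bounds on $\beta^*_{\rm rebate}$ have ratio tending to 1 as $\nu\to0$. So do the bounds on $\beta^*$ when $n\to\infty$ and $n(1-d)\to0$. We have not determined the best coefficient of $1-d$, which lies between 1 and 14. It would also be interesting to know whether one reserve can protect many buyers at once, or a buyer whose discount factor the exchange does not know.
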